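# Uniform Limit Theory for Generalized Spectral Tests of Serial Independence in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Gao and Shao test the serial independence of object-valued time series through a spectral process that combines the sample auto-distance covariances at all lags. They prove that it converges in $L_2[0,\pi]$ for a fixed distribution with four moments on a space of strong negative type, and they leave the Kolmogorov–Smirnov statistic open. We prove convergence in every Hölder norm of order below $1/2$, and hence in the supremum norm, on an arbitrary separable metric space. The only assumption is a finite distance variance, which is weaker than a first moment. The approximation is uniform over a family of spaces and distributions if and only if the standardized centered distances are uniformly square integrable. Over such families, the wild bootstrap has uniformly correct asymptotic level for the Kolmogorov–Smirnov statistic and for every other nonzero continuous seminorm of the process. Consistency needs only ergodicity and a first moment.

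## 1 Introduction

Curves, covariance matrices, networks and probability distributions are often recorded in time order. They can all be treated as points of a metric space, and a first question about such a sequence is whether it is serially independent. A general test must work from distances alone. Its justification should also tolerate heavy tails and spaces whose dimension is large compared with the sample size.

For real-valued series, tests based on the integrated periodogram are classical; see Grenander and Rosenblatt (1957) and Anderson (1993). Hong (1999) introduced a generalized spectrum to detect nonlinear dependence. The distance covariance of Székely et al. (2007) was brought to time series by Zhou (2012), and developed by Fokianos and Pitsillou (2017) and Davis et al. (2018). Its theory in metric spaces is due to Lyons (2013), with moment conditions refined by Janson (2019).

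The closest work is Jiang, Gao and Shao (2024), henceforth JGS, whose results we cite by their arXiv numbering. They combine all sample auto-distance covariances into a process $S_n$ on $[0,\pi]$. Their main result, Theorem 3.2, is the weak convergence of $S_n$ in $L_2[0,\pi]$ under the null, for a fixed law with four moments on a space of strong negative type. This justifies a Cramér–von Mises (CvM) test. It does not cover the Kolmogorov–Smirnov (KS) test that they also use, and their Remark 3.2 leaves that case open. More recently, Li et al. (2026) treated positive definite kernels, for a fixed number of lags and under a fourth moment condition on the kernel. We know of no limit theorem for $S_n$ in the supremum norm, and of none that is uniform in the underlying space.

We strengthen the theorem of JGS in three ways.

1. **Topology.** Convergence holds in every Hölder norm of order $\beta<1/2$. This settles the KS case. It fails at $\beta=1/2$.
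2. **Assumptions.** Four moments are replaced by a finite distance variance, which allows an infinite mean and cannot be relaxed. No negative type condition is needed.
3. **Uniformity.** We determine exactly the families of spaces and distributions over which the approximation is uniform. One such family consists of all Gaussian laws, other than point masses, on all separable Hilbert spaces.

The wild bootstrap is valid in the same generality. The main new tool is a maximal inequality over all lags that uses only the second moment of the centered distance. The difficulty is that one observation can enter both factors of a sample auto-distance covariance, which may then have infinite variance.

We use the following notation. Throughout, $(\Omega,d)$ is a separable metric space with a Borel probability $\nu$. We fix $o\in\Omega$, put $|x|=d(x,o)$, and write $\nu\in M_p(\Omega)$ if $\int|x|^p\,\mathrm d\nu<\infty$. The $L_p$ norm is $\|\cdot\|_p$, weak convergence is $\Rightarrow$, and $d_{BL}$ is the bounded Lipschitz distance between laws. Constants $C$ never depend on $n$, the lag, or $(\Omega,d,\nu)$.

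Section 2 gives the background. Section 3 states the limit theorems, and Section 4 treats the bootstrap. Section 5 contains examples and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Distance variance in metric space

A symmetric kernel $h\in L_2(\nu\otimes\nu)$ is *canonical* if $\int h(x,y)\,\mathrm d\nu(y)=0$ for almost every $x$. The orthogonal projection of symmetric kernels onto canonical ones is the double centering
$$\Pi h(x,y)=h(x,y)-\int h(x,\cdot)\,\mathrm d\nu-\int h(\cdot,y)\,\mathrm d\nu+\iint h\,\mathrm d\nu\,\mathrm d\nu .$$
The following form of the distance variance needs no moments; see Janson (2019).

**Definition 2.1.** Let $D(x,x';y,y')=d(x,y)-d(x,y')-d(x',y)+d(x',y')$. For independent $X,X',Y,Y'$ with law $\nu$, put
$$\sigma^2=\tfrac14\,\mathbb E D^2(X,X';Y,Y')\in[0,\infty].$$

**Proposition 2.1.** *If $\sigma<\infty$, there are a canonical kernel $g$, unique almost everywhere, and a measurable function $u$ such that*
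$$d(x,y)=g(x,y)+u(x)+u(y),\qquad \|g\|_2=\sigma. \tag{2.1}$$
*Always $\sigma^2\le4\,\mathbb E\min(|X|,|Y|)^2\le4(\mathbb E|X|)^2$. If $\nu\in M_1(\Omega)$, then $g$ is the doubly centered distance $d_\nu$ of Lyons (2013).*

*Proof.* By Fubini's theorem, $D(\cdot,x_0;\cdot,y_0)\in L_2$ for some $x_0,y_0$. Its symmetrization has the form $d(x,y)-u_0(x)-u_0(y)$, and applying $\Pi$ gives $g$. Then $D$ is the sum of four orthogonal terms $\pm g$. Hence $\|g\|_2=\sigma$ and $g(X,Y)=\mathbb E[D\mid X,Y]$.

By the triangle inequality,
$$\rho(x,y):=d(x,y)-|x|-|y|\quad\text{satisfies}\quad|\rho(x,y)|\le2\min(|x|,|y|). \tag{2.2}$$
If $\rho\in L_2$, then $g=\Pi\rho$. This gives the remaining claims. ∎

### 2.2 Auto-distance covariance

Let $\{X_t\}$ be strictly stationary with marginal $\nu$, and let $\{X'_t\}$ be an independent copy. When $\sigma<\infty$, the auto-distance covariance at lag $k$ is
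$$V(k)=\mathbb E\,[g(X_t,X'_t)\,g(X_{t-k},X'_{t-k})].$$
If $\nu\in M_1(\Omega)$ and the space has strong negative type, then $V(k)=0$ exactly when $X_t$ and $X_{t-k}$ are independent (Lyons, 2013). We use this fact only to interpret the alternative.

### 2.3 Hölder spaces and Gaussian chaos

Put $\Psi_k(\zeta)=\sin(k\zeta)/(k\pi)$ for $k\ge1$. For a function $\varphi$ on $[0,\pi]$ with $\varphi(0)=0$, let
$$[\varphi]_\beta=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{|x-y|^\beta}.$$
Let $\mathbb H_\beta$ be the closed linear span of the $\Psi_k$ in this norm. It is a separable Banach space, and $\|\varphi\|_\infty\le\pi^\beta[\varphi]_\beta$.

For a symmetric $L_2$ kernel $H$ with eigenvalues $\mu_\ell$, let $\mathcal I(H)$ be its double Wiener–Itô integral. It is linear in $H$ and has the law of $\sum_\ell\mu_\ell(G_\ell^2-1)$, with $G_\ell$ independent standard normal. Thus
$$\mathbb E\,\mathcal I(H)^2=2\|H\|_2^2,\qquad \mathbb E\,\mathcal I(H)^4\le60\|H\|_2^4. \tag{2.3}$$
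For a canonical $h$ with eigenvalues $\lambda_a$, let $\xi(h)$ be $\mathcal I$ of the kernel $h(x,x')h(y,y')$ on $(\Omega^2,\nu\otimes\nu)$. Then
$$\xi(h)=_d\sum_{a,b}\lambda_a\lambda_b(G_{ab}^2-1).$$

## 3 Test statistics and asymptotics

Given $X_1,\dots,X_n$, we test
$$H_0:\ \{X_t\}\text{ is i.i.d.}\qquad\text{against}\qquad H_a:\ V(k)\ne0\text{ for some }k\ge1 .$$

### 3.1 Test statistics at fixed lags

For $1\le k\le n-4$ we always write $m=n-k$. For distinct $i,j\in\{k+1,\dots,n\}$, let $a_{ij}=d(X_i,X_j)$ and $b_{ij}=d(X_{i-k},X_{j-k})$. The $\mathcal U$-centering of Székely and Rizzo (2014) is
$$\tilde a_{ij}=a_{ij}-\frac{\sum_{t\ne i}a_{it}+\sum_{t\ne j}a_{tj}}{m-2}+\frac{\sum_{t\ne t'}a_{tt'}}{(m-1)(m-2)},$$
and $\tilde b_{ij}$ is defined likewise. The estimator of JGS and its rescaling are
$$V_n(k)=\frac1{m(m-3)}\sum_{i\ne j}\tilde a_{ij}\tilde b_{ij},\qquad T_{n,k}=mV_n(k).$$

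Let $\mathcal F$ be any family of triples $(\Omega,d,\nu)$ with $0<\sigma<\infty$. For each member, let $\xi_1,\xi_2,\dots$ be independent copies of $\xi(g)$. The case $\sigma=0$ is trivial, since then $T_{n,k}=0$ almost surely under $H_0$.

**Assumption 3.1.** $\displaystyle\lim_{M\to\infty}\sup_{\mathcal F}\ \sigma^{-2}\,\mathbb E\big[g^2(X,Y)\mathbf 1\{|g(X,Y)|>M\sigma\}\big]=0$.

This is automatic when $\mathcal F$ has one member. It also holds when $\|g\|_{2+\delta}/\sigma$ is bounded on $\mathcal F$ for some $\delta>0$. It imposes no decay on the eigenvalues.

**Theorem 3.1.** *Under $H_0$ and Assumption 3.1, for every fixed $K$,*
$$\sup_{\mathcal F}d_{BL}\big(\sigma^{-2}\{T_{n,k}\}_{k=1}^K,\ \sigma^{-2}\{\xi_k\}_{k=1}^K\big)\to0 .$$

### 3.2 Generalized spectral test

The process of JGS and its limit are
$$S_n=\sum_{k=1}^{n-4}T_{n,k}\Psi_k,\qquad S=\sum_{k=1}^\infty\xi_k\Psi_k .$$
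Their statistics are $\mathrm{CvM}_n=\|S_n\|_2^2$ and $\mathrm{KS}_n=\|S_n\|_\infty$. We first bound the contribution of the distant lags at every sample size.

**Theorem 3.2.** *Let $0<\beta<\gamma<1/2$. There is a constant $C$, depending only on $\beta$ and $\gamma$, such that under $H_0$, for all $n$ and all $K\ge0$,*
$$\mathbb E\Big[\sum_{k=K+1}^{n-4}T_{n,k}\Psi_k\Big]_\beta\le C\sigma^2(K+1)^{\gamma-1/2}.$$

The next theorem is our main result.

**Theorem 3.3.** *Let $0<\beta<1/2$. For each member of $\mathcal F$, the series $S$ converges in mean square in $\mathbb H_\beta$. Under $H_0$, with $d_{BL}$ computed in $\mathbb H_\beta$,*
$$\sup_{\mathcal F}d_{BL}\big(S_n/\sigma^2,\ S/\sigma^2\big)\to0$$
*if and only if Assumption 3.1 holds.*

A family with one member gives the following.

**Corollary 3.1.** *Assume $H_0$ and $\sigma<\infty$, which holds in particular if $\nu\in M_1(\Omega)$. Then $S_n\Rightarrow S$ in $\mathbb H_\beta$ for every $\beta\in(0,1/2)$. Consequently*
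$$\mathrm{KS}_n\to_d\|S\|_\infty,\qquad\mathrm{CvM}_n\to_d\|S\|_2^2 .$$

Neither restriction in the corollary can be removed.

**Proposition 3.1.** *Assume $H_0$.*

*(i) If $0<\sigma<\infty$, then $[S]_{1/2}=\infty$ almost surely and $[S_n]_{1/2}\to_p\infty$.*

*(ii) There is an absolute constant $c_0>0$ such that, if $\sigma=\infty$, then $\liminf_n\mathbb P(\mathrm{CvM}_n>x)\ge c_0$ for every $x$.*

Under the alternative, JGS assume polynomial $\beta$-mixing and more than two moments. The following is enough.

**Assumption 3.2.** $\{X_t\}$ is strictly stationary and ergodic, and $\nu\in M_1(\Omega)$.

**Theorem 3.4.** *Under Assumption 3.2, almost surely $V_n(k)\to V(k)$ for every $k$, and*
$$n^{-2}\,\mathrm{CvM}_n\to\sum_{k\ge1}\frac{V^2(k)}{2\pi k^2}.$$

**Remark 3.1.** For the $V$-statistic estimator, the first assertion is due to Kroll (2022). The second also needs a bound that is uniform in the lag. The correct normalization is $n^{-2}$; Theorem 3.3 in the arXiv version of JGS prints $n^{-1}$.

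## 4 Bootstrap

We use the wild bootstrap of JGS, which builds on Dehling and Mikosch (1994). Fix $\beta\in(0,1/2)$, a level $\alpha\in(0,1)$, and a nonzero continuous seminorm $\Phi$ on $\mathbb H_\beta$.

**Algorithm 4.1.**

1. Independently of the data, draw i.i.d. multipliers $w_i(k)$ for all indices $i$ and lags $k$. Their law is fixed, with mean $0$, variance $1$ and finite fourth moment.
2. Compute $T^*_{n,k}=(m-3)^{-1}\sum_{i\ne j}w_i(k)w_j(k)\tilde a_{ij}\tilde b_{ij}$ and $S_n^*=\sum_{k=1}^{n-4}T^*_{n,k}\Psi_k$.
3. Let $q_n^*$ be the $(1-\alpha)$-quantile of $\Phi(S_n^*)$ given the data. Reject $H_0$ if $\Phi(S_n)>q_n^*$.

We write $\mathcal L^*$ and $\mathbb E^*$ for law and expectation given the data.

**Theorem 4.1.** *Under $H_0$ and Assumption 3.1,*
$$\sup_{\mathcal F}\mathbb E\,d_{BL}\big(\mathcal L^*(S_n^*/\sigma^2),\mathcal L(S/\sigma^2)\big)\to0\quad\text{in }\mathbb H_\beta,$$
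*and*
$$\sup_{\mathcal F}\big|\mathbb P(\Phi(S_n)>q_n^*)-\alpha\big|\to0 .$$

**Theorem 4.2.** *Suppose $\Phi\ge c\|\cdot\|_2$ for some $c>0$. Under $H_a$ and Assumption 3.2, almost surely $\Phi(S_n)>q_n^*$ for all large $n$.*

**Remark 4.1.** Both theorems cover the KS and CvM tests. They also cover the Anderson–Darling norm $(\int_0^\pi\varphi^2(\zeta)/\{\zeta(\pi-\zeta)\}\,\mathrm d\zeta)^{1/2}$ and the multiscale norm $[\cdot]_\beta$. The latter gives lag $k$ a weight of order $k^{\beta-1}$, whereas KS and CvM give it a weight of order $k^{-1}$.

## 5 Examples

### 5.1 Heavy tails and general dissimilarities

By Proposition 2.1, $\sigma<\infty$ whenever $\int_0^\infty t\,\mathbb P(|X|>t)^2\,\mathrm dt<\infty$. This includes tails of order $1/(t\log t)$, for which the mean is infinite.

The proofs of (2.1) and of all results under $H_0$ use only that $d$ is a real, symmetric, measurable function. These results therefore apply to symmetrized divergences, such as those in the simulations of JGS, and to the kernels of Li et al. (2026) when the same kernel is used at both time points.

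### 5.2 Gaussian data of any dimension

The family of all Gaussian laws on separable Hilbert spaces, point masses excluded, satisfies Assumption 3.1. To see this, translate and rescale so that $X,Y$ are independent $N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$. Put
$$\tau^2=\operatorname{tr}\Sigma^2,\qquad B=(X-Y)/\sqrt2,\qquad Q=\langle\Sigma B,B\rangle .$$
Since $g=\Pi(d-\sqrt2)$ and $\big||B|-1\big|\le\big||B|^2-1\big|$, (2.3) gives $\|g\|_4\le C\tau$.

For a lower bound on $\sigma$, note that $\langle x,y\rangle$ is canonical with norm $\tau$, and that $X+Y$ is independent of $B$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\sigma\tau\ge\big|\mathbb E[d(X,Y)\langle X,Y\rangle]\big|=\frac{\mathbb E[(|B|^2-1)|B|]}{\sqrt2}=\frac{\mathbb E[Q/|B|]}{\sqrt2}\ge\frac{(\mathbb EQ)^2}{\sqrt2\,\mathbb E[Q|B|]}\ge\frac{\tau^2}{\sqrt6}.$$
The last step uses $\mathbb EQ=\tau^2$ and $\|Q\|_2\le\sqrt3\tau^2$. Hence $\|g\|_4/\sigma$ is bounded by an absolute constant. The bootstrap tests thus have asymptotic level $\alpha$ however the dimension and the covariance change with $n$.

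## 6 Conclusion

The generalized spectral process converges in all Hölder norms of order below $1/2$ as soon as the distance variance is finite. Uniform square integrability is the exact condition for this to hold across spaces and distributions. In particular, the bootstrap KS test is valid and consistent. We have not obtained rates of approximation, power against local alternatives, or a theory for model residuals.

## Appendix A. Auxiliary Lemmas

We call a two-element subset $e=\{i,j\}$ of $\{1,\dots,n\}$ an *edge*. We write $h_e=h(X_i,X_j)$, $w_e(k)=w_i(k)w_j(k)$ and $e\pm k=\{i\pm k,j\pm k\}$. Let $\mathcal E_k$ be the set of edges inside $\{k+1,\dots,n\}$.

On arrays indexed by $\mathcal E_k$, $\mathcal U$-centering is multiplication by the symmetric matrix
$$P(e,f)=\mathbf 1\{e=f\}-\frac{|e\cap f|}{m-2}+\frac2{(m-1)(m-2)} .$$
Direct substitution shows that $P$ annihilates the additive arrays $(u_i+u_j)$. The range of $I-P$ consists of such arrays, so $P$ is an orthogonal projection. Also
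$$1-P(e,e)=\frac2{m-1},\qquad\sum_f|P(e,f)|\le4 . \tag{A.1}$$

For symmetric kernels $h,h'$, let $a=(h_e)_{e\in\mathcal E_k}$, $b=(h'_{e-k})_{e\in\mathcal E_k}$, $\tilde a=Pa$ and $\tilde b=Pb$. Define the bilinear forms
$$T_{n,k}(h,h')=\frac2{m-3}\sum_e\tilde a_e\tilde b_e,\qquad T^*_{n,k}(h,h')=\frac2{m-3}\sum_e\tilde a_e\tilde b_e\,w_e(k). \tag{A.2}$$
They do not change when $u(x)+u(y)$ is added to either kernel. Hence $T_{n,k}=T_{n,k}(d,d)=T_{n,k}(g,g)$, and the same holds for $T^*_{n,k}$.

Since $\langle Pa,Pb\rangle=\langle a,Pb\rangle$,
$$T_{n,k}(h,h')=\sum_{e,f}c_k(e,f)\,h_eh'_f .$$
Here $c_k(e,f)=0$ unless $e\subset\{k+1,\dots,n\}$ and $f\subset\{1,\dots,n-k\}$. In that case
$$c_k(e,f)=\begin{cases}2/(m-1),&e=f+k,\\-2/\{(m-1)(m-2)\},&|e\cap(f+k)|=1,\\4/\{(m-1)(m-2)(m-3)\},&e\cap(f+k)=\emptyset.\end{cases} \tag{A.3}$$
Finally, $\operatorname{tr}P=m(m-3)/2$ gives
$$\sum_{e,f}c_k^2(e,f)=\frac{2m}{m-3}\le8 . \tag{A.4}$$

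In the rest of this appendix the $X_t$ are i.i.d. We let $(\mathbb B,\|\cdot\|)$ be either $\mathbb R$ or $L_p([0,\pi]^2)$ with $2\le p<\infty$. Constants may depend on $p$.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent. For each $r$-element set $I$, let $F_I$ be a square integrable $\mathbb B$-valued function of $(Y_i)_{i\in I}$ whose integral in each argument is zero. Then*
$$\mathbb E\Big\|\sum_IF_I\Big\|^2\le C^r\sum_I\mathbb E\|F_I\|^2 .$$

*Proof.* The space $\mathbb B$ is 2-smooth, so martingale differences $\Delta_j$ in $\mathbb B$ satisfy $\mathbb E\|\sum\Delta_j\|^2\le C\sum\mathbb E\|\Delta_j\|^2$ (Pisier, 1975; Pinelis, 1994). Apply this to $\Delta_j=\sum_{\max I=j}F_I$. Given $Y_j$, the sum $\Delta_j$ has the original form with $r-1$ in place of $r$. Induction finishes the proof. ∎

**Lemma A.2.** *Let $h,h'$ be canonical and $\psi_1,\dots,\psi_{n-4}\in\mathbb B$. Put $\kappa_k=\|\psi_k\|$ and $\Lambda^2=\sum_k\kappa_k^2$. Then*
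$$\mathbb E\Big\|\sum_kT_{n,k}(h,h')\psi_k\Big\|\le C\Lambda\|h\|_2\|h'\|_2 .$$

*Proof.* Assume $\|h\|_2=\|h'\|_2=1$. The sum equals $\sum_{e,f}\theta(e,f)h_eh'_f$, where $\theta(e,f)=\sum_kc_k(e,f)\psi_k$.

Write $c_k=c_k'+c_k''$, where $c_k'$ keeps the first two cases of (A.3) and $c_k''$ keeps the third. For given $(e,f)$, at most four lags $k$ have $c_k'(e,f)\ne0$. The Cauchy–Schwarz and Minkowski inequalities therefore give, for any set $\mathcal A$ of pairs $(e,f)$,
$$\Big(\sum_{\mathcal A}\|\theta\|^2\Big)^{1/2}\le2\Big(\sum_k\kappa_k^2\sum_{\mathcal A}c_k'^2\Big)^{1/2}+\sum_k\kappa_k\Big(\sum_{\mathcal A}c_k''^2\Big)^{1/2}. \tag{A.5}$$
We split the pairs according to $|e\cap f|$.

(i) *Disjoint edges.* By (A.3), $\sum c_k''^2\le Cm^{-2}$. With (A.4), the right side of (A.5) is at most $C\Lambda+C\sum_k\kappa_k/(n-k)\le C\Lambda$.

Group the terms by $I=e\cup f$. Each group has six terms and integrates to zero in each of its four variables. Also $\mathbb E(h_eh'_f)^2=1$. By Lemma A.1, this part has mean square norm at most $C\Lambda^2$.

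(ii) *One common vertex.* Let $\mathcal A_v$ consist of the pairs $e=\{v,i\}$, $f=\{v,j\}$ with $i\ne j$. On $\mathcal A_v$, $c_k$ vanishes unless $k<v\le n-k$, and then $m>n/2$.

At most one pair in $\mathcal A_v$ has $e=f+k$, namely $i=v+k$, $j=v-k$. At most $3n$ pairs have $|e\cap(f+k)|=1$, because this requires $i=v+k$, $j=v-k$ or $i=j+k$. Hence
$$\sum_{\mathcal A_v}c_k'^2\le Cn^{-2},\qquad\sum_{\mathcal A_v}c_k''^2\le Cn^{-4},\qquad\sum_{\mathcal A_v,\ e\ne f+k}c_k^2\le Cn^{-3}. \tag{A.6}$$
So the right side of (A.5) is at most $C\Lambda/n$ for $\mathcal A=\mathcal A_v$.

Put $R(x)=\|h(x,\cdot)\|_2$ and $R'(x)=\|h'(x,\cdot)\|_2$. Conditionally on $X_v$, Lemma A.1 applies with $r=2$ and yields
$$\mathbb E\Big(\Big\|\sum_{\mathcal A_v}\theta(e,f)h_eh'_f\Big\|\ \Big|\ X_v\Big)\le\frac{C\Lambda}nR(X_v)R'(X_v).$$
Since $\mathbb E[R(X_v)R'(X_v)]\le1$, summing over $v$ gives $C\Lambda$. Higher moments are avoided because the square root is taken before integrating over $X_v$.

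(iii) *Equal edges.* Again only lags with $m>n/2$ contribute. No edge equals its shift, and at most $n$ edges meet their shift by $k$. Thus
$$\sum_e|c_k(e,e)|\le C/n . \tag{A.7}$$
As $\mathbb E|h_eh'_e|\le1$, this part has mean norm at most $Cn^{-1}\sum_k\kappa_k\le C\Lambda$. ∎

**Lemma A.3.** *Lemma A.2 also holds with $T^*_{n,k}$ in place of $T_{n,k}$.*

*Proof.* Again let $\|h\|_2=\|h'\|_2=1$. Given the data, the $T^*_{n,k}(h,h')$ are independent and centered. By Lemma A.1,
$$\mathbb E^*\Big\|\sum_kT^*_{n,k}(h,h')\psi_k\Big\|\le C\Big(\sum_k\kappa_k^2s_k^2\Big)^{1/2},\qquad s_k^2=\frac4{(m-3)^2}\sum_e\tilde a_e^2\tilde b_e^2 . \tag{A.8}$$
The entries of $a$ are orthonormal random variables, and so are those of $b$.

If $k\ge n/2$, then $a$ and $b$ use disjoint observations. Hence $\mathbb E\tilde a_e^2\tilde b_e^2=P(e,e)^2\le1$ and $\mathbb Es_k^2\le C$. These lags contribute at most $C\Lambda$.

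Now let $k<n/2$, and put $\bar a=(I-P)a$ and $\bar b=(I-P)b$. Since $I-P$ is a projection, (A.1) gives $\bar a_e^2\le\frac2{m-1}\sum_f\bar a_f^2$. Therefore
$$\mathbb E\sum_e\bar a_e^2=\operatorname{tr}(I-P)=m,\qquad\mathbb E\max_e\bar a_e^2\le3, \tag{A.9}$$
and the same holds for $\bar b$. We use the identity
$$\tilde a_e\tilde b_e=a_eb_e-a_e\bar b_e-\bar a_e\tilde b_e \tag{A.10}$$
and the bound $\sum\tilde b_e^2\le\sum b_e^2$. They give
$$s_k^2\le C\Big(n^{-2}\sum_{e\in\mathcal E_k}h_e^2h'^2_{e-k}+Z\max_e\bar b_e^2+Z'\max_e\bar a_e^2\Big).$$
Here $Z=n^{-2}\sum_eh_e^2$ and $Z'=n^{-2}\sum_eh_e'^2$ are sums over all edges, so they do not depend on $k$.

The second term contributes to the mean of (A.8) at most
$$C(\mathbb EZ)^{1/2}\Big(\sum_k\kappa_k^2\,\mathbb E\max_e\bar b_e^2\Big)^{1/2}\le C\Lambda ,$$
and the third is treated in the same way. In the first term, each summand with $e\cap(e-k)=\emptyset$ has mean one, so these summands contribute at most $C\Lambda$. The others have $e=\{v,v+k\}$. They contribute at most
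$$\frac Cn\sum_v\mathbb E\Big(\sum_k\kappa_k^2\,h^2(X_v,X_{v+k})\,h'^2(X_v,X_{v-k})\Big)^{1/2}\le\frac{C\Lambda}n\sum_v\mathbb E[R(X_v)R'(X_v)]\le C\Lambda,$$
by Jensen's inequality given $X_v$. ∎

The next lemma is a standard invariance principle for quadratic forms; compare Rotar' (1979) and Huang et al. (2023). The reduction to finite rank is as in Cai and Hu (2026).

**Lemma A.4.** *Let $W_1,\dots,W_r$ be i.i.d., and let $H$ be canonical for their law with $\|H\|_4\le A$. Put $Q=r^{-1}\sum_{j\ne j'}H(W_j,W_{j'})$. Then*
$$\big|\mathbb Ee^{\mathrm iQ}-\mathbb Ee^{\mathrm i\mathcal I(H)}\big|\le C(A+A^3)r^{-1/2}.$$

*Proof.* Conditioning both arguments of $H$ on a finite $\sigma$-field gives a canonical kernel of finite rank with $L_4$ norm at most $A$. Such kernels approximate $H$ in $L_2$, and both $Q$ and $\mathcal I(H)$ are $L_2$-continuous in $H$. So we may assume that $H=\sum_\ell\mu_\ell\phi_\ell\otimes\phi_\ell$ is a finite sum with centered orthonormal $\phi_\ell$.

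Let $Y_j=(\phi_\ell(W_j))_\ell$, let $G_j$ be independent standard Gaussian vectors, and put $B(y,y')=\sum\mu_\ell y_\ell y'_\ell$. The fourth moments of $B(Y_1,Y_2)$, $B(Y_1,G_2)$ and $B(G_1,G_2)$ are at most $A^4$, $3A^4$ and $9A^4$.

Replace $Y_j$ by $G_j$ one index at a time. At each step, the part of $Q$ containing the $j$th vector is linear in it. Its first two moments given the other vectors are therefore unchanged by the replacement. Given the $j$th vector, this part is $2/r$ times a sum of $r-1$ independent centered terms, so its $L_4$ norm is at most $CAr^{-1/2}$. A third order Taylor expansion bounds the total error by $CA^3r^{-1/2}$.

After all replacements, $Q$ has become
$$\sum_\ell\mu_\ell\Big\{\Big(r^{-1/2}\sum_jG_{j\ell}\Big)^2-1\Big\}-\frac1r\sum_{j,\ell}\mu_\ell(G_{j\ell}^2-1).$$
The first term has the law of $\mathcal I(H)$. The second is centered with variance at most $2A^2/r$. ∎

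**Lemma A.5.** *Let $h_n$ be canonical kernels, on probability spaces that may vary with $n$. Suppose $\|h_n\|_2\le1$ and $\{h_n^2\}$ is uniformly integrable. Put $T^{(0)}_{n,k}=T_{n,k}(h_n,h_n)$. Let $T^{(1)}_{n,k}$ and $T^{(2)}_{n,k}$ be versions of $T^*_{n,k}(h_n,h_n)$ with independent multiplier arrays $w^{(1)}$ and $w^{(2)}$. Then, for fixed $K$ and real $t_{qk}$,*
$$\mathbb E\exp\Big(\mathrm i\sum_{q=0}^2\sum_{k=1}^Kt_{qk}T^{(q)}_{n,k}\Big)-\prod_{q,k}\mathbb E\exp\big(\mathrm it_{qk}\xi(h_n)\big)\to0 .$$

*Proof.* (i) *Truncation.* The kernel $\Pi(h_n\mathbf 1\{|h_n|\le M\})$ is canonical, is bounded by $4M$, and has $L_2$ norm at most one. It lies within $\varepsilon_M$ of $h_n$ in $L_2$, where $\varepsilon_M\to0$ does not depend on $n$. Substituting it for $h_n$ changes each $T^{(q)}_{n,k}$ by at most $C\varepsilon_M$ in $L_1$, by bilinearity and Lemmas A.2 and A.3. By (2.3), the same is true of $\xi(h_n)$. We may thus assume that $h=h_n$ is bounded by a fixed constant $A$.

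(ii) *Blocking.* Fix $L>K$, and put $r=\lfloor n/L\rfloor$ and $s=L-K$. Divide $\{1,\dots,rL\}$ into $r$ consecutive blocks of length $L$, and let $J_j$ be the last $s$ indices of block $j$. Let $\mathcal D$ be the set of the $\binom r2s^2$ edges that join different sets $J_j$. With $w^{(0)}\equiv1$, define
$$U^{(q)}_k=\frac2{rs}\sum_{e\in\mathcal D}h_eh_{e-k}w_e^{(q)}(k).$$
We claim that
$$\limsup_n\mathbb E\big|T^{(q)}_{n,k}-U^{(q)}_k\big|\le CA^2\sqrt{K/L}. \tag{A.11}$$

Let $q=0$. We first discard the terms of $T^{(0)}_{n,k}$ with $e\cap f\neq\emptyset$.

- Those with $e=f$ have $L_1$ norm $O(n^{-1})$ in total, by (A.7).
- Those with $|e\cap f|=1$ and $e\ne f+k$ have $L_1$ norm $O(n^{-1/2})$ in total. This follows from the last bound in (A.6) and the conditioning used after it.
- The rest sum to $\frac2{m-1}\sum_vh(X_v,X_{v+k})h(X_{v-k},X_v)$. The summands are bounded martingale differences for the $\sigma$-fields $\sigma(X_t:t\le v+k)$, so this is $O(n^{-1/2})$ in $L_2$.

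Now put $u_k(e,f)=\frac2{rs}\mathbf 1\{e\in\mathcal D,\ f=e-k\}$. It is supported on disjoint pairs, because the shift by $k$ keeps $J_j$ inside its block. By Lemma A.1, the remaining difference has second moment at most $CA^4\sum(c_k-u_k)^2$. By (A.3) and (A.4),
$$\sum_{e,f}(c_k-u_k)^2=\frac{2m}{m-3}-\frac{8|\mathcal D|}{(m-1)rs}+\frac{4|\mathcal D|}{r^2s^2}\to\frac{4K}L .$$

Let $q\in\{1,2\}$. By (A.1), $|\tilde b_e|\le4A$. So (A.9) and (A.10) give $\mathbb E\sum_e(\tilde a_e\tilde b_e-a_eb_e)^2=O(n)$. The $w_e^{(q)}(k)$ are orthonormal, so replacing $\tilde a_e\tilde b_e$ by $a_eb_e$ in (A.2) costs $O(n^{-1/2})$ in $L_2$. The remaining difference has second moment at most
$$A^4\sum_{e\in\mathcal E_k}\Big(\frac2{m-3}-u_k(e,e-k)\Big)^2\to\frac{4A^4K}L .$$
This proves (A.11).

(iii) *Gaussian approximation.* Let $W_j$ collect the observations in block $j$ and their multipliers at lags up to $K$. These are i.i.d., and
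$$\sum_{q,k}t_{qk}U_k^{(q)}=r^{-1}\sum_{j\ne j'}H(W_j,W_{j'}),$$
where
$$H(W_j,W_{j'})=\frac1s\sum_{q,k}t_{qk}\sum_{i\in J_j,\,i'\in J_{j'}}h(X_i,X_{i'})h(X_{i-k},X_{i'-k})w^{(q)}_i(k)w^{(q)}_{i'}(k).$$
This kernel is canonical, and $\|H\|_4$ is bounded in $n$ for fixed $L$.

Expand $h=\sum_a\lambda_a\phi_a\otimes\phi_a$ in $L_2$, with centered orthonormal $\phi_a$. Then $H=\sum t_{qk}\lambda_a\lambda_b\,\chi_{qkab}\otimes\chi_{qkab}$, where
$$\chi_{qkab}(W_j)=s^{-1/2}\sum_{i\in J_j}w_i^{(q)}(k)\phi_a(X_i)\phi_b(X_{i-k}).$$
These functions are orthonormal. Indeed, the product of two summands has mean zero unless $\{i,i-k\}=\{i',i'-k'\}$. That forces $i=i'$ and $k=k'$, and the mean is then $\mathbf 1\{q=q',a=a',b=b'\}$.

Hence $\mathcal I(H)$ has the law of $\sum t_{qk}\xi_{qk}$, with $\xi_{qk}$ independent copies of $\xi(h)$. Apply Lemma A.4 and (A.11), letting first $n\to\infty$ and then $L\to\infty$. ∎

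## Appendix B. Technical Proofs

**Proof of Theorem 3.2**

We may assume $\sigma<\infty$. Let $p=2/(\gamma-\beta)$ and $\nabla\varphi(x,y)=\{\varphi(x)-\varphi(y)\}/|x-y|^\gamma$. For continuous $\varphi$, the inequality of Garsia et al. (1970) gives
$$[\varphi]_\beta\le C\|\nabla\varphi\|_{L_p([0,\pi]^2)} .$$
Since $|\sin kx-\sin ky|\le2(k|x-y|)^\gamma$, we have $\|\nabla\Psi_k\|_p\le Ck^{\gamma-1}$. Apply Lemma A.2 with $h=h'=g$ and $\psi_k=\mathbf 1\{k>K\}\nabla\Psi_k$. Then $\Lambda\le C(K+1)^{\gamma-1/2}$, which gives the result. ∎

The same argument with Lemma A.3 proves Theorem 3.2 for $T^*_{n,k}$. With Lemma A.1 it shows that i.i.d. centered variables $\eta_k$ satisfy
$$\mathbb E\Big[\sum_{K<k\le K'}\eta_k\Psi_k\Big]_\beta^2\le C\,\mathbb E\eta_1^2\,(K+1)^{2\gamma-1}. \tag{B.1}$$
So $\sum_k\eta_k\Psi_k$ converges in mean square in $\mathbb H_\beta$ whenever $\mathbb E\eta_1^2<\infty$. This applies to $S$.

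**Proofs of Theorems 3.1 and 3.3**

Dividing $d$ by $\sigma$, we take $\sigma=1$ for every member of $\mathcal F$.

(i) *Sufficiency.* Choose any sequence of members, indexed by the sample size, with kernels $g_n$. It suffices to show that every subsequence has a further subsequence along which the distances tend to zero. By (2.3) we may assume $\xi(g_n)\to_d\eta$, where $\mathbb E\eta=0$ and $\mathbb E\eta^2=2$. Let $\eta_k$ be independent copies of $\eta$, and put $S^\eta=\sum_k\eta_k\Psi_k$.

By Lemma A.5, the $3K$ variables $T^{(q)}_{n,k}$ converge jointly to independent copies of $\eta$. This proves Theorem 3.1.

Let $S_n^{(1)}$ and $S_n^{(2)}$ be the two corresponding bootstrap processes. The sums over the first $K$ lags converge jointly in $\mathbb H_\beta$. By Theorem 3.2, its bootstrap version and (B.1), all the remainders have mean norm at most $CK^{\gamma-1/2}$, uniformly in $n$. The approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) gives
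$$(S_n,S_n^{(1)},S_n^{(2)})\Rightarrow\text{three independent copies of }S^\eta\quad\text{in }\mathbb H_\beta^3 . \tag{B.2}$$
In the same way, the process $S$ of the $n$th member converges weakly to $S^\eta$. Since $d_{BL}$ metrizes weak convergence on a separable space, sufficiency follows.

(ii) *Necessity.* Suppose Assumption 3.1 fails. Then there are $\delta\in(0,1)$ and members with kernels $g_j$ such that $\mathbb Eg_j^2\mathbf 1\{|g_j|>j\}\ge\delta$. We use the subsequence splitting idea of Kadec and Pełczyński (1962).

Passing to a subsequence, assume $|g_j|\to_dY$. For each $M$,
$$\mathbb E\min(g_j^2,M^2)\le1-\delta+M^2/j^2,$$
so $\mathbb EY^2\le1-\delta$. Choose $M_j\to\infty$ so slowly that $\mathbb E\min(g_j^2,M_j^2)\to\mathbb EY^2$, and let $g_j'$ be $g_j$ clipped to $[-M_j,M_j]$. Then $\mathbb P(g_j\ne g_j')\le M_j^{-2}$. Thus $g_j'^2\to_dY^2$ with convergence of means, and $\{g_j'^2\}$ is uniformly integrable.

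Put $h_j=\Pi g'_j$. By the conditional Jensen inequality, $\{h_j^2\}$ is uniformly integrable. Also $\|h_j\|_2\le1$ and $\limsup\|h_j\|_2^2\le1-\delta$.

At sample size $n$, use a member $j=j(n)$ with $M_j\ge n^2$. With probability at least $1-n^{-2}$, the kernels $g_j$ and $g'_j$ agree on all edges, and then $T_{n,1}=T_{n,1}(h_j,h_j)$. Lemma A.5 and (2.3) give
$$\liminf_n\mathbb E\cos(tT_{n,1})\ge1-(1-\delta)^2t^2,\qquad\mathbb E\cos(t\xi(g_j))\le1-t^2+3t^4 .$$
For small $t>0$, the first bound exceeds the second. The map $\varphi\mapsto2\int_0^\pi\varphi(\zeta)\sin\zeta\,\mathrm d\zeta$ is a bounded linear functional that sends $S_n$ to $T_{n,1}$ and $S$ to $\xi_1$. Hence $d_{BL}(S_n,S)$ stays bounded away from zero along these members. ∎

**Proof of Proposition 3.1**

(i) Extend $S$ to an odd $2\pi$-periodic function, and put
$$\omega_N(\zeta)=\sum_{|j|<N}(1-|j|/N)\sin\{(3N+j)\zeta\}.$$
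This is the Fejér kernel times $\sin(3N\zeta)$. So $\int_{-\pi}^\pi|\omega_N|\le2\pi$, and $\omega_N$ is orthogonal to trigonometric polynomials of degree at most $2N$. Consider
$$Y_N=\sqrt N\int_{-\pi}^\pi S\,\omega_N=\sqrt N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\frac{\xi_{3N+j}}{3N+j}.$$

If $[S]_{1/2}<\infty$, Jackson's theorem approximates $S$ uniformly within $O(N^{-1/2})$ by such polynomials, so $\sup_N|Y_N|<\infty$. On the other hand, the $Y_N$ with $N$ a power of two are independent. By Lyapunov's theorem they converge in law to a nondegenerate normal variable. The second Borel–Cantelli lemma makes them almost surely unbounded. Hence $[S]_{1/2}=\infty$ almost surely.

The sets $\{\varphi:[\varphi]_{1/2}\le x\}$ are closed in $\mathbb H_\beta$. The claim for $S_n$ follows from Corollary 3.1 and the portmanteau theorem.

(ii) We use randomization and the Paley–Zygmund inequality, in the manner of Giné and Zinn (1994). Since
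$$\mathrm{CvM}_n=\sum_k\frac{T_{n,k}^2}{2\pi k^2}, \tag{B.3}$$
it suffices to treat $|T_{n,1}|$. Let $r=\lfloor n/4\rfloor$ and
$$A_1=\{2,4,\dots,2r\},\quad A_2=A_1-1,\quad A_3=A_1+2r,\quad A_4=A_3-1 .$$
Take an independent sample $\{X'_t\}$. For $J\subset\{1,2,3,4\}$, let $T^J$ be $T_{n,1}$ computed with $X'_t$ in place of $X_t$ for $t\in\bigcup_{l\in J}A_l$. Put $\Delta=\sum_J(-1)^{|J|}T^J$.

A term $d_ed_f$ cancels in $\Delta$ unless $e\cup f$ meets all four sets. Writing $D_{\{i,j\}}=D(X_i,X'_i;X_j,X'_j)$, we obtain
$$\Delta=\sum_I\Gamma_I,\qquad\Gamma_I=\sum_{e\cup f=I}c_1(e,f)D_eD_f,$$
where $I$ has one point in each $A_l$.

Exchanging $X_t$ and $X'_t$ changes the sign of exactly those $\Gamma_I$ with $t\in I$. So $\Delta$ has the law of $\sum_I\Gamma_I\prod_{t\in I}\epsilon_t$, with independent Rademacher signs $\epsilon_t$. Given the samples, this sum has second moment $\sum\Gamma_I^2$ and fourth moment at most $9^4(\sum\Gamma_I^2)^2$ (Bonami, 1970). The Paley–Zygmund inequality gives
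$$\mathbb P\Big(\sum_I\Gamma_I^2>2x^2\Big)\le4\cdot9^4\,\mathbb P(|\Delta|>x)\le64\cdot9^4\,\mathbb P(|T_{n,1}|>x/16).$$

It remains to show that $\sum\Gamma_I^2\to_p\infty$. Keep only the $r^2$ sets $I=\{i-1,i,j-1,j\}$ with $i\in A_1$ and $j\in A_3$. Each has exactly one splitting with $e=f+1$. By (A.3),
$$\big|\tfrac{n-2}2\Gamma_I-D_{\{i,j\}}D_{\{i-1,j-1\}}\big|\le Cn^{-1}\sum_{e\cup f=I}|D_eD_f| ,$$
and the law of the last sum depends on neither $I$ nor $n$. Terms with different $i$ and different $j$ are independent. Hence, for each $M$, Chebyshev's inequality gives
$$r^{-2}\sum_{i,j}\min\big\{(\tfrac{n-2}2\Gamma_I)^2,M\big\}\to_p\mathbb E\min(D_1^2D_2^2,M),$$
where $D_1,D_2$ are independent copies of $D(X,X';Y,Y')$. The limit tends to $(4\sigma^2)^2=\infty$ as $M\to\infty$. Since $r/n\to1/4$, the claim follows. ∎

**Proof of Theorem 3.4**

We may replace $d$ by the kernel $\rho$ of (2.2). Let $\rho_M$ be $\rho$ clipped to $[-M,M]$.

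By (A.3), $m^{-1}T_{n,k}(\rho_M,\rho_M)$ is a combination of $U$-statistics of orders two, three and four in the pairs $(X_t,X_{t-k})$. Their kernels are bounded and continuous, and they differ from the corresponding $V$-statistics by $O(1/n)$. By ergodicity and separability, the empirical law of the pairs converges weakly almost surely, and so do its product powers. With $(X,Y),(X',Y'),(X'',Y'')$ independent copies of $(X_t,X_{t-k})$, the limit is
$$\mathbb E[\rho_M(X,X')\rho_M(Y,Y')]-2\,\mathbb E[\rho_M(X,X')\rho_M(Y,Y'')]+\{\mathbb E\rho_M(X,X')\}^2 .$$
This equals $\mathbb E[\Pi\rho_M(X,X')\,\Pi\rho_M(Y,Y')]$. It tends to $V(k)$ as $M\to\infty$, because $\Pi\rho_M\to g$ in $L_2$.

Since $P$ is a projection,
$$|T_{n,k}(h,h')|\le\frac2{m-3}\Big(\sum_{e\in\mathcal E_k}h_e^2\Big)^{1/2}\Big(\sum_{e\in\mathcal E_k}h'^2_{e-k}\Big)^{1/2}. \tag{B.4}$$
By (2.2), $\rho^2\le4|x||y|$ and $(\rho-\rho_M)^2\le4|x||y|\mathbf 1\{|x|>M/2,\ |y|>M/2\}$. Bilinearity, (B.4) and the ergodic theorem give, almost surely,
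$$\limsup_n\big|V_n(k)-m^{-1}T_{n,k}(\rho_M,\rho_M)\big|\le C\,\mathbb E|X|\ \mathbb E\big[|X|\mathbf 1\{|X|>M/2\}\big].$$
Letting $M\to\infty$ proves $V_n(k)\to V(k)$.

Finally, $W=\sup_{l\ge1}l^{-1}\sum_{t\le l}|X_t|$ is almost surely finite. By (B.4), for all $n$ and $k$,
$$|T_{n,k}|\le\frac Cm\sum_{t\le n}|X_t|\sum_{t\le m}|X_t|\le CnW^2 .$$
Dominated convergence in (B.3) completes the proof. ∎

**Proof of Theorem 4.1**

The test is scale invariant, so we again take $\sigma=1$. It suffices to work along a subsequence on which (B.2) holds.

(i) *Conditional convergence.* We use the two-replicate argument of Hoeffding (1952); see also Bücher and Kojadinovic (2019). Let $F$ be bounded, measurable and almost surely continuous at $S^\eta$. By (B.2), the mean of $\mathbb E^*F(S_n^*)$ tends to $\mathbb EF(S^\eta)$. Its second moment is $\mathbb E[F(S_n^{(1)})F(S_n^{(2)})]$, which tends to $\{\mathbb EF(S^\eta)\}^2$. Hence
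$$\mathbb E^*F(S_n^*)\to_p\mathbb EF(S^\eta). \tag{B.5}$$
Apply this to a countable convergence determining class of bounded continuous functions, and pass to almost surely convergent subsequences. This gives $d_{BL}(\mathcal L^*(S_n^*),\mathcal L(S^\eta))\to_p0$. Since $d_{BL}$ is bounded and $S\Rightarrow S^\eta$, the first assertion follows.

(ii) *The law of $\eta$ has a density.* Write $\xi(g_n)=_d\sum_\ell\mu_{n\ell}(G_\ell^2-1)$, where $\sum_\ell\mu_{n\ell}^2=1$ and $|\mu_{n1}|$ is largest. Along a subsequence, $\mu_{n1}\to\mu$ and the sum over $\ell\ge2$ converges in law. If $\mu=0$, then $\eta$ is $N(0,2)$ by Lyapunov's theorem. Otherwise $\eta$ is distributed as $\mu(G_1^2-1)$ plus an independent variable. In both cases it has a density.

(iii) *The law of $\Phi(S^\eta)$ has no atoms.* Let $c>0$ and $R_K=\sum_{k>K}\eta_k\Psi_k$. On the event $\Phi(R_K)<c$, the convex function
$$t\mapsto\Phi\Big(\sum_{k\le K}t_k\Psi_k+R_K\Big)$$
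takes the value $c$ at most once on each ray from the origin of $\mathbb R^K$. That level set is therefore Lebesgue null. By (ii), independence and (B.1),
$$\mathbb P(\Phi(S^\eta)=c)\le\mathbb P(\Phi(R_K)\ge c)\to0\qquad(K\to\infty).$$
For $c=0$, choose $k$ with $\Phi(\Psi_k)>0$. Given the other coefficients, at most one value of $\eta_k$ makes $\Phi(S^\eta)=0$.

(iv) *Level.* Let $F_0$ be the continuous distribution function of $\Phi(S^\eta)$, and let $F_n^*$ be that of $\Phi(S_n^*)$ given the data. By (B.5) and monotonicity, $\sup_x|F_n^*(x)-F_0(x)|\to_p0$. So both $F_n^*(\Phi(S_n))$ and its left limit $F_n^*(\Phi(S_n)-)$ converge in law to the uniform distribution. The result follows from
$$\{F_n^*(\Phi(S_n)-)>1-\alpha\}\subset\{\Phi(S_n)>q_n^*\}\subset\{F_n^*(\Phi(S_n))\ge1-\alpha\}.\qquad∎$$

**Proof of Theorem 4.2**

By Theorem 3.4, $\liminf_n\Phi(S_n)/n>0$ almost surely.

Inequality (A.8) holds for arbitrary data and kernels, and we apply it with $h=h'=\rho$. By (A.1) and (2.2),
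$$|\tilde a_e|\le8\max_{t\le n}|X_t|,\qquad\sum_e\tilde b_e^2\le\sum_e\rho_{e-k}^2\le2m^2W^2,$$
with $W$ as in the proof of Theorem 3.4. Hence $\max_ks_k\le CW\max_{t\le n}|X_t|$. This is $o(n)$ almost surely, by the Borel–Cantelli lemma and $\mathbb E|X_1|<\infty$.

Taking $\psi_k=\nabla\Psi_k$ in (A.8) gives $\mathbb E^*[S_n^*]_\beta=o(n)$ almost surely. By continuity of $\Phi$ and Markov's inequality, $q_n^*=o(n)$ almost surely. ∎
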